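# A SHORT CONVERGENCE PROOF FOR A SELF-CONCORDANT INTERIOR POINT APPROACH TO STATE CONSTRAINED OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence and complexity theorem of Kruse and Ulbrich for their short-step and long-step barrier methods. The theorem concerns uniformly convex linear-quadratic control problems with pointwise state constraints, Hölder continuous states, and a Slater point, on a bounded domain with the cone property. We obtain all of its assertions with the original constants, under a weaker condition on the weight of the objective. The central path is not used: one estimate along a line segment bounds both the error in the objective and the cost of a long step. Self-concordance is checked by the Cauchy–Schwarz inequality, and the smoothing error is estimated without Lagrange multipliers.

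**Key words.** optimal control, state constraints, interior point methods, self-concordance, complexity

## 1. Introduction

This paper simplifies the analysis of the interior point methods that Kruse and Ulbrich [9] devised for the problem

$$
\min_{(y,u)\in Y\times U}\ Q(y,u)+\frac{\alpha}{2}\|u\|_U^2\quad\text{s.t.}\quad y\ge y_a\ \text{ in }\overline\Omega,\qquad Ay+Bu=g. \tag{$\mathrm P_{\rm full}$}
$$

We keep their hypotheses. The bounded domain $\Omega\subset\mathbb R^d$ has the cone property. The control space $U$ is a Hilbert space, $Y$ and $Z$ are Banach spaces, and $Y$ embeds continuously into $C^{0,\gamma}(\overline\Omega)$ for some $\gamma>0$. The data are $\alpha>0$, a continuous convex quadratic function $Q$, an invertible $A\in\mathcal L(Y,Z)$, and $B\in\mathcal L(U,Z)$, $g\in Z$, $y_a\in C^{0,\gamma}(\overline\Omega)$. Finally, some solution $(y^\circ,u^\circ)$ of the state equation satisfies $y^\circ\ge y_a+\tau^\circ$ with a constant $\tau^\circ>0$.

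Barrier methods for such problems commonly integrate a scalar barrier over $\Omega$; see [15] and, for recent complexity results of a different kind, [2]. Kruse and Ulbrich instead follow Tunçel and Nemirovski [16] and merge the state constraints into one inequality for a smoothed minimum. This makes the theory of self-concordance [11] available, of which earlier infinite-dimensional versions appear in [6, 12]. Their main result [9, Theorems 3.30 and 3.34] treats a short-step and a long-step method with fixed smoothing parameter $\varepsilon$. It provides

- explicit bounds on the number of Newton steps,
- r-linear convergence to the solution of the smoothed problem, and
- an estimate of the distance to the optimal control, to which smoothing contributes $O(\sqrt{\varepsilon(1+|\ln\varepsilon|)})$.

We know of no proof of this result apart from theirs; see also the thesis [8]. We prove it as Theorem 3.5, with three simplifications.

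First, we dispense with the central path. In [9], exact minimizers of the barrier problems are constructed as limits of Newton sequences, and their existence is propagated along the path. The objective error is then summed along a Newton sequence, and long steps receive a further estimate. The shorter finite-dimensional argument in [10, Theorem 4.2.7], used for a nonlinear objective in [17, Propositions 4.2 and 4.3], still requires an exact minimizer and a bound on the distance to it. We apply the two inequalities of that argument at an explicit point on the segment from the iterate to an arbitrary competitor. The resulting Lemma 2.4 covers the objective error and the long steps at once.

Second, we verify self-concordance directly, in the form with two directions that the Newton estimates use. This removes two results that [9] imports: the barrier construction for "appropriate" mappings and the polarization inequality for symmetric trilinear forms.

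Third, we bound the smoothing error by integrating over one small ball and forming one convex combination with $u^\circ$. No measure-valued multiplier is needed.

The remaining ingredients are the classical local estimates for Newton's method from [11]. We prove these as well, so that only calculus and elementary Hilbert space theory are presupposed.

Section 2 analyzes the two methods in a Hilbert space. Section 3 applies this analysis to $(\mathrm P_{\rm full})$ and ends with the main theorem.

## 2. Self-concordant barrier methods in Hilbert spaces

The object of this section is the problem

$$
\min\ j(x)\quad\text{s.t.}\quad x\in K. \tag{$\mathrm P_{\rm SC}$}
$$

We write $\bar j:=\inf_K j$ and work under the following hypothesis.

**Assumption 2.1.** The set $K\neq\emptyset$ is open and convex in a real Hilbert space $X$. The function $j:K\to\mathbb R$ is convex, $\psi:K\to(0,\infty)$ is concave, and both are three times Fréchet differentiable. For given $\vartheta\ge1$ and $\mu_0>0$ put

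$$
b:=-\vartheta\ln\psi,\qquad f_\mu:=\frac j\mu+b,\qquad \|h\|_x:=\sqrt{f_\mu''(x)[h,h]}.
$$

For every $\mu\in(0,\mu_0]$ we require that

(a) $f_\mu\to\infty$ along each sequence in $K$ that converges to a point of $\partial K$;

(b) $f_\mu''(x)\in\mathcal L(X,X^*)$ is invertible for all $x\in K$;

(c) $|f_\mu'''(x)[h,v,v]|\le2\|h\|_x\|v\|_x^2$ for all $x\in K$ and $h,v\in X$.

The functions $b$ and $f_\mu$ are convex, and $\|\cdot\|_x$ is a norm by (b). The notation suppresses its dependence on $\mu$. Concavity of $\psi$ gives $b'(x)[h]^2\le\vartheta\, b''(x)[h,h]$ and $\psi(x)+\psi'(x)[y-x]\ge\psi(y)>0$. Hence

$$
|b'(x)[h]|\le\sqrt\vartheta\,\|h\|_x,\qquad b'(x)[y-x]\le\vartheta\qquad(x,y\in K,\ h\in X). \tag{2.1}
$$

The *Newton step* at $x$ is $n:=-f_\mu''(x)^{-1}f_\mu'(x)$, and the *Newton decrement* is $\lambda_\mu(x):=\|n\|_x$. By the Cauchy–Schwarz inequality, the decrement is the smallest nonnegative constant with

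$$
|f_\mu'(x)[h]|\le\lambda_\mu(x)\|h\|_x\qquad\text{for all }h\in X. \tag{2.2}
$$

We abbreviate $\Theta:=\vartheta+\sqrt\vartheta$. In sections 2.1 and 2.2 we fix $\mu\in(0,\mu_0]$ and write $f:=f_\mu$.

### 2.1. Local estimates

The next two lemmas are due to Nesterov and Nemirovski [11]; see also [10].

**Lemma 2.2.** *Let $x\in K$, $h\in X$, $r:=\|h\|_x$, and $x_t:=x+th$ for $t\ge0$.*

1. *If $x_t\in K$, then $\|h\|_{x_t}\ge r/(1+tr)$.*
2. *If $tr<1$, then $x_t\in K$ and $(1-tr)\|v\|_x\le\|v\|_{x_t}\le\|v\|_x/(1-tr)$ for all $v\in X$.*

*Proof.* We may assume $h,v\ne0$. As long as $x_t\in K$, condition (c) says that

$$
\Big|\frac{d}{dt}\ln\|v\|_{x_t}\Big|\le\|h\|_{x_t}. \tag{2.3}
$$

For $v=h$ this means that $t\mapsto1/\|h\|_{x_t}$ is 1-Lipschitz. We obtain assertion 1, and also $\|h\|_{x_t}\le r/(1-tr)$ if $tr<1$. Inserting the latter into (2.3) and integrating gives the inequalities in assertion 2.

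Suppose that the ray first meets $\partial K$ at some $t^*<1/r$. Then $t\mapsto f(x_t)$ has a bounded second derivative on $[0,t^*)$. It is therefore bounded there, contrary to (a). ∎

**Lemma 2.3.** *Let $n$ be the Newton step at $x\in K$, let $\lambda:=\lambda_\mu(x)$, and let $\sigma:=1/(1+\lambda)$. Then $x+\sigma n\in K$ and*

$$
f(x)-f(x+\sigma n)\ge\lambda-\ln(1+\lambda),\qquad\lambda_\mu(x+\sigma n)\le2\lambda^2.
$$

*If $\lambda<1$, then also $x+n\in K$ and $\lambda_\mu(x+n)\le\lambda^2/(1-\lambda)^2$.*

*Proof.* Let $t\in[0,1]$ with $t\lambda<1$. By Lemma 2.2 we have $x_t:=x+tn\in K$, and the second derivative of $t\mapsto f(x_t)$ is at most $\lambda^2/(1-t\lambda)^2$. The slope at $0$ is $-\lambda^2$, so

$$
f(x_t)-f(x)\le-t\lambda^2-t\lambda-\ln(1-t\lambda).
$$

For $t=\sigma$ this is the asserted decrease.

Next fix $v\in X$ and put $\chi(t):=f'(x_t)[v]$. Then $\chi'(0)=-\chi(0)$, while (c) and Lemma 2.2 give $|\chi''(t)|\le2\lambda^2(1-t\lambda)^{-3}\|v\|_x$. Integrating twice and using (2.2), we find

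$$
|\chi(t)|\le\Big((1-t)\lambda+\frac{t^2\lambda^2}{1-t\lambda}\Big)\|v\|_x .
$$

Since $\|v\|_x\le\|v\|_{x_t}/(1-t\lambda)$, it follows that

$$
\lambda_\mu(x_t)\le\frac{(1-t)\lambda}{1-t\lambda}+\frac{t^2\lambda^2}{(1-t\lambda)^2}.
$$

Take $t=\sigma$ and $t=1$, respectively. ∎

### 2.2. An estimate along segments

The following lemma takes the place of the central path. The case $\nu=0$ bounds the objective error. The case $\nu>0$ bounds the decrease that is available after the barrier parameter has been lowered to $\nu$.

**Lemma 2.4.** *Let $x\in K$ satisfy $\lambda_\mu(x)\le\frac14$. Then*

$$
(j+\nu b)(x)-(j+\nu b)(y)\le\Theta\mu\qquad\text{for all }y\in K\text{ and }\nu\in[0,\mu].
$$

*Proof.* The function $G:=(j+\nu b)/\mu$ is convex and equals $f-cb$ with $c:=1-\nu/\mu\in[0,1]$. For $y\ne x$ write $y=x+rh$ with $r>0$ and $\|h\|_x=1$, and set $w:=x+\min\{r,\frac13\}h$. By (2.1) and (2.2),

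$$
G(x)-G(w)\le-G'(x)[w-x]\le\tfrac13\big(\tfrac14+\sqrt\vartheta\big)\le\sqrt\vartheta .
$$

This settles the case $r\le\frac13$. If $r>\frac13$, then Lemma 2.2 (1) yields

$$
f'(w)[h]\ge-\frac14+\int_0^{1/3}\frac{dt}{(1+t)^2}=0.
$$

Hence (2.1) gives $G(w)-G(y)\le-G'(w)[y-w]\le c\,b'(w)[y-w]\le\vartheta$. Add the two estimates. ∎

*Remark 2.5.* The long-step analysis in [9] uses the estimate $\|x-\bar x\|_x\le10\lambda(x)^2$ for the minimizer $\bar x$ of $f$, stated in [9, Lemma 2.23]. As printed, this fails for small decrements. For $f(x)=x-\ln x$ and $0<\lambda\le\frac1{10}$, the point $x=1-\lambda$ has decrement $\lambda$, but $\|x-1\|_x=\lambda/(1-\lambda)>10\lambda^2$. Lemma 2.4 shows that the bound needed for the long-step theorem is nevertheless correct.

### 2.3. The short-step and the long-step method

We recall the two algorithms of [9], with the subroutine of the second written as an inner loop. In both, $\theta\in(0,\frac14]$ is a parameter.

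**Algorithm SSM.** Start from $x^0\in K$ with $\lambda_{\mu_0}(x^0)\le\theta$, and let

$$
\delta:=\frac{\theta-\theta^2/(1-\theta)^2}{1+\theta/\sqrt\vartheta},\qquad\beta:=1-\frac{\delta}{\sqrt\vartheta}\in(0,1).
$$

For $k=0,1,\dots$, compute the Newton step $n$ for $f_{\mu_k}$ at $x^k$, and put $x^{k+1}:=x^k+n$ and $\mu_{k+1}:=\beta\mu_k$.

**Algorithm LSM.** Let $0<\beta_{\min}\le\beta_{\max}<1$, $\kappa:=1-1/\sqrt2$, and $\tau_1:=\sqrt{\theta/2}$. Start from $x^0\in K$ with $\lambda_{\mu_0}(x^0)\le\max\{\kappa,\tau_1\}$. For $k=0,1,\dots$, put $z:=x^k$ and repeat the following *pass*.

1. Compute the Newton step $n$ and the decrement $\lambda$ of $f_{\mu_k}$ at $z$. Put $\hat z:=z+n/(1+\lambda)$.
2. Replace $z$ by
   - the one of $z+n$ and $\hat z$ with the smaller value of $f_{\mu_k}$ (the former in a tie), if $\lambda\le\kappa$;
   - $\hat z$, if $\kappa<\lambda\le\tau_1$;
   - any point of $K$ at which $f_{\mu_k}$ is at most $f_{\mu_k}(\hat z)$, if $\lambda>\max\{\kappa,\tau_1\}$.
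3. If the number $\lambda$ from step 1 is at most $\tau_1$, end iteration $k$ with $x^{k+1}:=z$ and $\mu_{k+1}:=\beta_k\mu_k$ for some $\beta_k\in[\beta_{\min},\beta_{\max}]$.

To treat both methods together we use the following notation.

| | SSM | LSM |
|---|---|---|
| $\hat x^k$ | $x^k$ | $x^{k+1}$ |
| $\mu_k$ | $\beta^k\mu_0$ | $\beta_0\cdots\beta_{k-1}\mu_0$ |
| $\rho$ | $\sqrt\vartheta/\delta$ | $1/\lvert\ln\beta_{\max}\rvert$ |
| $N$ | $1$ | $\lfloor27.77\,\Theta/\beta_{\min}\rfloor+\lceil2.13+1.45\ln\lvert\ln\sqrt{2\theta}\rvert\rceil$ |

In either case $\mu_k\le e^{-k/\rho}\mu_0$.

**Theorem 2.6.** *Under Assumption 2.1 both algorithms are well defined, and the following hold for all $k\in\mathbb N_0$.*

1. *The first $k$ iterations use at most $kN$ Newton steps, and $\lambda_{\mu_k}(\hat x^k)\le\theta$.*
2. *We have $0\le j(\hat x^k)-\bar j\le\Theta\mu_k$.*
3. *Suppose that $j''(x)[h,h]\ge\tilde\alpha\|h\|^2$ for all $x\in K$ and $h\in X$, where $\tilde\alpha>0$ and $\|\cdot\|$ is any norm. Suppose also that $j$ extends continuously to a point $\bar x\in\overline K$ with $j(\bar x)=\bar j$. Then $\|\hat x^k-\bar x\|^2\le4\Theta\mu_k/\tilde\alpha$.*

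*Proof. Assertion 1 for SSM.* We have $\beta f_{\beta\mu}'=f_\mu'-(1-\beta)b'$ and $f''_{\beta\mu}\ge f_\mu''$. Thus (2.1) and (2.2) give $\beta\lambda_{\beta\mu}\le\lambda_\mu+(1-\beta)\sqrt\vartheta=\lambda_\mu+\delta$ on $K$. If $\lambda_{\mu_k}(x^k)\le\theta$, then Lemma 2.3 shows that $x^{k+1}\in K$ and

$$
\beta\lambda_{\mu_{k+1}}(x^{k+1})\le\frac{\theta^2}{(1-\theta)^2}+\delta=\beta\theta .
$$

The claim follows by induction.

*Assertion 1 for LSM.* We again use induction on $k$, and count steps in the manner customary for long-step methods; cf. [1, 9]. Call a pass *far* if $\lambda>\max\{\kappa,\tau_1\}$, and *near* otherwise. Since $(1-\kappa)^{-2}=2$, Lemma 2.3 shows that a near pass produces a point with decrement at most $2\lambda^2$. In particular, the final pass leaves a decrement of at most $2\tau_1^2=\theta$. A near pass that is not final has $\lambda\le\kappa$, so it is followed by another pass with $\lambda\le\kappa$. The far passes therefore come first.

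For $k=0$ there are no far passes. For $k\ge1$, Lemma 2.4 with $\mu=\mu_{k-1}$ and $\nu=\mu_k$ gives

$$
f_{\mu_k}(x^k)-\inf_Kf_{\mu_k}\le\Theta/\beta_{\min}.
$$

By Lemma 2.3, each far pass lowers $f_{\mu_k}$ by at least $\kappa-\ln(1+\kappa)=0.0360107\ldots>1/27.77$. So there are at most $\lfloor27.77\,\Theta/\beta_{\min}\rfloor$ of them.

Number the near passes $i=0,1,\dots$, and put $s:=|\ln\sqrt{2\theta}|\ge\frac12\ln2>\frac14$. Unless pass $0$ is final, pass $i$ has

$$
2\lambda\le(2\kappa)^{2^i}\le\exp(-2^{i-1}),
$$

because $2\kappa<e^{-1/2}$. This is at most $e^{-s}=2\tau_1$ once $i\ge1+\log_2s$. Since $\lceil2+\log_2s\rceil\ge1$, this number bounds the number of near passes in either case. Finally, $2+\log_2s\le2.13+1.45\ln s$, since $0<1.45-1/\ln2<0.01$ and $\ln s>-2$.

*Assertion 2.* Apply Lemma 2.4 with $\nu=0$.

*Assertion 3.* The segment from $\hat x^k$ to $\bar x$ lies in $K$, except possibly for $\bar x$. Uniform convexity along this segment gives

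$$
\bar j\le j\Big(\frac{\hat x^k+\bar x}2\Big)\le\frac{j(\hat x^k)+\bar j}{2}-\frac{\tilde\alpha}8\|\hat x^k-\bar x\|^2 .
$$

Now use assertion 2. ∎

*Remark 2.7.* Theorem 2.6 also yields the abstract results [9, Theorems 2.43 and 2.51], although section 3 does not need this fact. Their hypotheses differ from ours in two respects. First, $b$ is assumed to satisfy $b'[h]^2\le\vartheta b''[h,h]$, which says exactly that $\psi:=e^{-b/\vartheta}$ is concave. Second, (c) is assumed only for $h=v$. The general case then follows from Banach's polarization theorem [4]. Here is a direct argument by an interpolation formula of the type introduced by M. Riesz [13].

Let $v,v^\perp$ be orthonormal for $\|\cdot\|_x$. Put $e(t):=v\cos t+v^\perp\sin t$ and $p(t):=f'''(x)[e(t),e(t),e(t)]$, so that $|p|\le2$. It suffices to consider $h=e(\phi)$. For $m=0,1,2$ let

$$
t_m:=\frac{\phi+2\pi m}3,\qquad c_m:=\frac{(1+2\cos2t_m)^2}9=\frac{3+4\cos2t_m+2\cos4t_m}9 .
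$$

Summation over $m$ annihilates all frequencies not divisible by $3$. Hence $\sum c_m=1$, $\sum c_me^{it_m}=\cos\phi+\frac i3\sin\phi$, and $\sum c_me^{3it_m}=e^{i\phi}$. As $p$ is a linear combination of $e^{\pm it}$ and $e^{\pm3it}$, we get

$$
f'''(x)[h,v,v]=p(0)\cos\phi+\tfrac13p'(0)\sin\phi=\sum_mc_m\,p(t_m)\in[-2,2].
$$

## 3. Application to the state constrained control problem

From now on the hypotheses on $(\mathrm P_{\rm full})$ from section 1 are in force.

### 3.1. Reduced problem and barrier problems

Let $y(u):=A^{-1}(g-Bu)$ and $T:=-A^{-1}B$. Fix $C_\partial$ with $\|Th\|_{C(\overline\Omega)}\le C_\partial\|h\|_U$ for all $h\in U$. Put $q(u):=Q(y(u),u)$ and $\hat j(u):=q(u)+\frac\alpha2\|u\|_U^2$. For $\varepsilon>0$ define on $U$

$$
\varphi(u):=\hat j(u^\circ)+1-\hat j(u),\qquad
\psi(u):=-\varepsilon\ln\Big(\frac1{\operatorname{vol}(\Omega)}\int_\Omega e^{-(y(u)-y_a)/\varepsilon}\,dx\Big).
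$$

Since $-\varphi''[h,h]\ge\alpha\|h\|_U^2$ and $\varphi(u^\circ)=1$, the set $D:=\{\varphi>0\}$ is bounded, and

$$
R:=\Big(\frac2\alpha\sup_U\varphi\Big)^{1/2}
$$

is positive and finite. Neither depends on $\varepsilon$. For a weight $C_j>0$ let $j:=-C_j\ln\varphi$ on $D$. The reduced problem and its smoothed version are

$$
\min_{u\in D}\ j(u)\quad\text{s.t.}\quad y(u)\ge y_a, \tag{P}
$$

$$
\min_{u\in D}\ j(u)\quad\text{s.t.}\quad\psi(u)\ge0. \tag{$\mathrm P_\varepsilon$}
$$

We apply section 2 with $X:=U$, an arbitrary $\vartheta\ge1$, and

$$
K:=\{\varphi>0,\ \psi>0\},\qquad f_\mu=-\frac{C_j}\mu\ln\varphi-\vartheta\ln\psi .
$$

In [9], the objects $\psi$, $K$, and $\vartheta$ are called $B^\varepsilon$, $U_{\rm ad}(\varepsilon)$, and $\tau(\varepsilon)$. Note that $u^\circ\in K$, because $\psi(u^\circ)\ge\tau^\circ$. Our condition on the weight is

$$
C_j\ge\mu_0\max\Big\{1,\frac{C_\partial^2R^2}{\varepsilon^2}\Big\}. \tag{3.1}
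$$

*Remark 3.1.* The condition in [9, Lemma 3.12] is (3.1) with $R$ replaced by $4(\|q'(\tilde u)\|_{U^*}/\alpha+\|\tilde u\|_U+\|g\|_Z)$, where $\tilde u$ is any point with $\varphi(\tilde u)\le0$. It implies ours. Indeed,

$$
\varphi(\tilde u+h)\le\|\hat j'(\tilde u)\|_{U^*}\|h\|_U-\frac\alpha2\|h\|_U^2\le\frac{\|\hat j'(\tilde u)\|_{U^*}^2}{2\alpha}
$$

for all $h$, so $R\le\|\hat j'(\tilde u)\|_{U^*}/\alpha\le\|q'(\tilde u)\|_{U^*}/\alpha+\|\tilde u\|_U$.

### 3.2. Self-concordance

The derivatives of $\psi$ are moments of a probability density, as exploited in [3, 9, 16]. The idea that the curvature of a second barrier can absorb $\psi'''$ is the compatibility principle of [11, Proposition 5.1.7]. In the present setting it reduces to a short computation, which delivers (c) at once. Inequalities with mixed directions are also the starting point of the theory on manifolds in [7].

**Lemma 3.2.** *The function $\psi$ is smooth and concave on $U$. If (3.1) holds, then Assumption 2.1 is satisfied.*

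*Proof. Derivatives of $\psi$.* Smoothness holds because the exponential map is analytic on $C(\overline\Omega)$. Let $\mathbb E$ denote the mean for the probability density on $\Omega$ proportional to $e^{-(y(u)-y_a)/\varepsilon}$, and put $\tilde h:=Th-\mathbb E[Th]$. For fixed $w\in C(\overline\Omega)$, the derivative of $\mathbb E[w]$ with respect to $u$ in direction $h$ is $-\mathbb E[w\tilde h]/\varepsilon$. Using $\mathbb E[\tilde v]=0$, we obtain successively

$$
\psi'[v]=\mathbb E[Tv],\qquad\psi''[v,v]=-\frac{\mathbb E[\tilde v^2]}\varepsilon,\qquad\psi'''[h,v,v]=\frac{\mathbb E[\tilde h\tilde v^2]}{\varepsilon^2}.
$$

Thus $\psi$ is concave. Since $|\tilde h|\le2C_\partial\|h\|_U$, both $p=\varphi$ and $p=\psi$ satisfy

$$
|p'''[h,v,v]|\le-m\,p''[v,v],\qquad m:=\begin{cases}0,&p=\varphi,\\ 2C_\partial\|h\|_U/\varepsilon,&p=\psi.\end{cases} \tag{3.2}
$$

*Conditions (a) and (b).* The functions $\varphi$ and $\psi$ are continuous and concave on $U$, so $K$ is open and convex. At each point of $\partial K$ one of them vanishes, which gives (a). On $K$ we have

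$$
j''[h,h]\ge\frac{C_j\alpha}{\varphi}\|h\|_U^2\ge\frac{2C_j}{R^2}\|h\|_U^2. \tag{3.3}
$$

So $f_\mu''$ is coercive, and (b) follows from the Riesz representation theorem.

*Condition (c).* Fix $u\in K$ and $p\in\{\varphi,\psi\}$. Put $\ell:=-\ln p$, and let $P:=-p''/p$, a positive semidefinite form. Then $\ell''[h,v]=\ell'[h]\ell'[v]+P[h,v]$ and

$$
\ell'''[h,v,v]=2\ell'[h]\ell'[v]^2+2\ell'[v]P[h,v]+\ell'[h]P[v,v]-\frac{p'''[h,v,v]}p .
$$

Write $a:=|\ell'[h]|$, $c:=P[h,h]^{1/2}$, $\xi:=|\ell'[v]|$, and $\zeta:=P[v,v]^{1/2}$. By (3.2) and the Cauchy–Schwarz inequality,

$$
\begin{aligned}
|\ell'''[h,v,v]|&\le a(\xi^2+\zeta^2)+(a,\sqrt2\,c,m)\cdot(\xi^2,\sqrt2\,\xi\zeta,\zeta^2)\\
&\le\big(a+\sqrt{a^2+2c^2+m^2}\big)(\xi^2+\zeta^2)\\
&\le2\sqrt{a^2+c^2+m^2/2}\;\ell''[v,v].
\end{aligned}
$$

The last radicand equals $\ell''[h,h]+m^2/2$, and we claim that it is at most $f_\mu''[h,h]$. For $p=\varphi$ this holds because $m=0$ and $C_j/\mu\ge1$. For $p=\psi$ we have $\ell''\le b''$, while $m^2/2\le j''[h,h]/\mu$ by (3.1) and (3.3).

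In both cases, therefore, $|\ell'''[h,v,v]|\le2\|h\|_u\,\ell''[v,v]$. Adding the two inequalities with the weights $C_j/\mu$ and $\vartheta$ proves (c). ∎

### 3.3. The smoothed problems $(\mathrm P_\varepsilon)$

The sets $\{u:y(u)\ge y_a\}\subset\{\psi\ge0\}$ are closed and convex and contain $u^\circ$. The continuous, uniformly convex function $\hat j$ has unique minimizers $\bar u$ and $\bar u_\varepsilon$ on them. Both satisfy $\varphi\ge1$, so they are the unique solutions of (P) and $(\mathrm P_\varepsilon)$. Moreover, $\bar u$ is the optimal control of $(\mathrm P_{\rm full})$.

The cone property provides $c_\Omega\in(0,1]$ such that

$$
\operatorname{vol}\{x'\in\Omega:|x'-x|<r\}\ge c_\Omega\, r^d\operatorname{vol}(\Omega)\qquad(x\in\Omega,\ 0<r\le1). \tag{3.4}
$$

Since $D$ is bounded, the $\gamma$-Hölder seminorms of $y(u)-y_a$, $u\in D$, have a common bound $L$. We set

$$
\eta:=\varepsilon\Big(L+|\ln c_\Omega|+\frac d\gamma|\ln\varepsilon|\Big).
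$$

The next proof shortens the localization argument of [9, Lemma 3.20]. It then restores feasibility by moving toward the Slater point, a standard device; cf. [5, 14].

**Lemma 3.3.** *For all $\varepsilon>0$ and $C_j>0$,*

$$
0\le\frac{j(\bar u)-j(\bar u_\varepsilon)}{C_j}\le\frac\eta{\tau^\circ},\qquad\|\bar u-\bar u_\varepsilon\|_U\le R\sqrt{\frac\eta{\tau^\circ}} .
$$

*Proof.* Let $z:=y(\bar u_\varepsilon)-y_a$, $x\in\Omega$, and $r:=\min\{1,\varepsilon\}^{1/\gamma}$. Within distance $r$ of $x$ we have $z\le z(x)+L\varepsilon$. Hence $\psi(\bar u_\varepsilon)\ge0$ and (3.4) give

$$
1\ge\frac1{\operatorname{vol}(\Omega)}\int_\Omega e^{-z/\varepsilon}\,dx'\ge c_\Omega\, r^d\,e^{-z(x)/\varepsilon-L}.
$$

Taking logarithms shows that $z\ge-\eta$.

Put $t:=\eta/(\eta+\tau^\circ)$ and $w:=(1-t)\bar u_\varepsilon+tu^\circ$. Then $y(w)-y_a\ge-(1-t)\eta+t\tau^\circ=0$. Optimality and concavity now yield

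$$
\varphi(\bar u_\varepsilon)\ge\varphi(\bar u)\ge\varphi(w)\ge(1-t)\varphi(\bar u_\varepsilon).
$$

Since $-\ln(1-t)=\ln(1+\eta/\tau^\circ)\le\eta/\tau^\circ$, the first assertion follows. Optimality of $\bar u_\varepsilon$ also gives $\varphi'(\bar u_\varepsilon)[\bar u-\bar u_\varepsilon]\le0$, and so

$$
\frac\alpha2\|\bar u-\bar u_\varepsilon\|_U^2\le\varphi(\bar u_\varepsilon)-\varphi(\bar u)\le t\,\varphi(\bar u_\varepsilon)\le\frac\eta{\tau^\circ}\cdot\frac{\alpha R^2}2 .\qquad∎
$$

### 3.4. Convergence and complexity of the two methods

**Definition 3.4.** Algorithms $\mathrm{SSM}_\varepsilon$ and $\mathrm{LSM}_\varepsilon$ are SSM and LSM, including their conditions on the starting point, applied to the data of section 3.1. Their iterates are denoted by $u^k$. We put $\hat u^k:=u^k$ for $\mathrm{SSM}_\varepsilon$ and $\hat u^k:=u^{k+1}$ for $\mathrm{LSM}_\varepsilon$. The quantities $\mu_k$, $\rho$, and $N$ are those in the table of section 2.3.

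Let $\tilde\alpha>0$ be any constant with $j''(u)[h,h]\ge\tilde\alpha\|h\|_U^2$ for all $u\in K$ and $h\in U$. By (3.3), $2C_j/R^2$ is one such constant. In view of Remark 3.1, the following theorem contains [9, Theorems 3.30 and 3.34].

**Theorem 3.5.** *Let $(\mathrm P_{\rm full})$ satisfy the hypotheses of section 1. Let $\varepsilon>0$, $\mu_0>0$, and $\vartheta\ge1$, and let $C_j$ satisfy (3.1). Then each of the algorithms $\mathrm{SSM}_\varepsilon$ and $\mathrm{LSM}_\varepsilon$ generates a sequence in $K$ with $\lambda_{\mu_k}(\hat u^k)\le\theta$. Moreover, the following hold for all $k\in\mathbb N_0$ and $\hat\varepsilon>0$.*

1. *The first $k$ iterations use exactly $k$ Newton steps in $\mathrm{SSM}_\varepsilon$. In $\mathrm{LSM}_\varepsilon$, counting all passes, they use at most*
$$
k\Big(\Big\lfloor\frac{27.77}{\beta_{\min}}\big(\vartheta+\sqrt\vartheta\big)\Big\rfloor+\Big\lceil2.13+1.45\ln\big|\ln\sqrt{2\theta}\big|\Big\rceil\Big).
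$$

2. *The objective values converge r-linearly:*
$$
|j(\hat u^k)-j(\bar u_\varepsilon)|\le\big(\vartheta+\sqrt\vartheta\big)\mu_k .
$$

3. *If $k\ge\rho\ln\big(\mu_0(\vartheta+\sqrt\vartheta)/\hat\varepsilon\big)$, then $|j(\hat u^k)-j(\bar u_\varepsilon)|\le\hat\varepsilon$.*

4. *The controls converge strongly and r-linearly:*
$$
\|\hat u^k-\bar u_\varepsilon\|_U\le\sqrt{4(\vartheta+\sqrt\vartheta)\mu_k/\tilde\alpha}.
$$
*This is at most $\hat\varepsilon$ if $k\ge2\rho\ln\Big(\sqrt{4(\vartheta+\sqrt\vartheta)\mu_0/\tilde\alpha}\big/\hat\varepsilon\Big)$.*

5. *With a constant $C>0$ that does not depend on $\varepsilon$, $C_j$, $\vartheta$, or $k$,*
$$
\frac{|j(\hat u^k)-j(\bar u)|}{C_j}\le\frac{2\mu_k\vartheta}{C_j}+C\varepsilon(1+|\ln\varepsilon|),
$$
$$
\|\hat u^k-\bar u\|_U\le\sqrt{\frac{8\mu_k\vartheta}{\tilde\alpha}}+C\sqrt{\varepsilon(1+|\ln\varepsilon|)} .
$$

*Proof.* Theorem 2.6 applies by Lemma 3.2. By concavity of $\varphi$ and $\psi$, the points $(1-t)\bar u_\varepsilon+tu^\circ$ with $0<t\le1$ belong to $K$. Hence $\bar u_\varepsilon\in\overline K\cap D$. Since $j$ is continuous on $D$ and all points of $K$ are feasible for $(\mathrm P_\varepsilon)$, we get $j(\bar u_\varepsilon)=\inf_Kj$. Assertions 1–4 thus follow from Theorem 2.6 and $\mu_k\le e^{-k/\rho}\mu_0$.

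For assertion 5, put $C_0:=\max\{L+|\ln c_\Omega|,\ d/\gamma\}/\tau^\circ$, so that $\eta/\tau^\circ\le C_0\,\varepsilon(1+|\ln\varepsilon|)$. Combine assertions 2 and 4 with Lemma 3.3 by the triangle inequality, and use $\vartheta+\sqrt\vartheta\le2\vartheta$. This gives both estimates with $C:=\max\{C_0,R\sqrt{C_0}\}$. ∎
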